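# A SHORT PROOF OF CONSTRAINED OPTIMALITY FOR MARKOV DECISION PROCESSES WITH BOREL SPACES AND VARYING DISCOUNT FACTORS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Wu and Tang that a feasible constrained discrete-time Markov decision process (DTMDP) has an optimal randomized stationary policy. The spaces are Borel, the action sets are compact, the state-dependent discount factors are measurable and bounded away from one, and the possibly unbounded costs are dominated by an integrable weight function satisfying a drift condition. The costs, the transition law (setwise) and the expected weight are continuous in the action. We minimize over the positive linear functionals that satisfy the balance equation, which form a compact set by Tychonoff's theorem. A contraction argument then shows that each such functional is countably additive, and hence is the occupation measure of a stationary policy. The weight function need not be strictly unbounded.

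*Keywords:* constrained Markov decision processes, varying discount factors, unbounded costs, occupation measures, Daniell–Stone theorem

*Classification:* 90C40

## 1. INTRODUCTION

This paper is concerned with the existence of optimal stationary policies for constrained DTMDPs with Borel spaces, state-dependent discount factors and costs that may be unbounded in both directions. Our aim is a short, self-contained proof of the main result of Wu and Tang [17, Theorem 3.11].

The usual approach to constrained DTMDPs is to optimize over occupation measures; see [1, 3, 9, 15] for a constant discount factor and [19] for a varying one. The main difficulty is to prove that these measures form a compact set on which the costs are continuous. When the data are only measurable in the state, the literature offers three routes.

The first uses the compactness of the space of strategic measures, due to Schäl [16] and developed in [2, 14]. Simpler proofs of parts of that theory are given in [18], by a Tietze-type extension theorem, and in [13], by monotone approximation. This is the route of [7] for absorbing models and of [6] for unbounded costs with a constant discount factor. As explained in [6, Remark 3], a weight function can be removed by transforming the model, and a varying discount factor can be treated as absorption. The second route, taken in [5] for absorbing models, builds a dominating measure from a dense sequence of selectors and establishes compactness in the weak-strong topology. The third, taken in [17], combines tightness with the extraction of a subsequence of policies converging at every state. Such a subsequence need not exist, as Section 4 shows.

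Here we enlarge the problem until compactness is immediate. We replace occupation measures by positive linear functionals satisfying the same balance equation. An optimal functional exists by Tychonoff's theorem, and it remains to show that it is a measure. Let $\delta$ be the largest amount by which it fails to be continuous along normalized sequences decreasing to zero. One application of the balance equation gives $\delta\le\rho\delta$ with $\rho<1$, so $\delta=0$. This proves the theorem for every feasible model satisfying the drift and continuity-compactness conditions of Assumption 2.3, which are those of [17] without the strict unboundedness of the weight function. We need no topology on strategic measures, no tightness or uniform integrability estimate, no dominating measure, and no truncation or transformation of the model.

Several ingredients are borrowed. The use of test functions that are measurable in the state and continuous in the action, with compactness of the action sets supplying uniformity, goes back to [16]; the paper [18] is closest to ours in spirit. Linear programs over finitely additive measures were considered for discounted models in [8]. Recovering a stationary policy by disintegration is standard [3, 17, 19]. Our contribution is the inequality $\delta\le\rho\delta$, which we have not seen elsewhere, and the resulting proof.

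Section 2 describes the model and states the textbook results that we use. Subsection 3.1 characterizes the occupation measures, and Subsection 3.2 proves the existence theorem. Section 4 contains an example, and Section 5 concludes.

## 2. THE MODEL OF CONSTRAINED DTMDPS

We work with the model

$$\mathcal M:=\{S,\ A,\ A(x),\ Q(\mathrm dy|x,a),\ \alpha(x),\ c^0(x,a),\ (c^l(x,a),d^l,\ 1\le l\le q),\ \gamma\}.$$

The state space $S$ and the action space $A$ are Borel subsets of Polish spaces. The sets $A(x)\subset A$ of admissible actions are nonempty, and $K:=\{(x,a):a\in A(x)\}$ is Borel in $S\times A$. The transition law $Q$ is a stochastic kernel on $S$ given $K$. The discount factor $\alpha:S\to[0,1)$ and the costs $c^l:K\to\mathbb R$ are Borel, the $d^l$ are real numbers, and $\gamma$ is the initial distribution. We write $\nu(f)$ for $\int f\,\mathrm d\nu$.

**Definition 2.1.** A *policy* is a sequence $\pi=\{\pi_m\}$ of stochastic kernels on $A$ given the histories $h_m=(x_0,a_0,\dots,x_m)\in K^m\times S$, with $\pi_m(A(x_m)|h_m)=1$. It is (randomized) *stationary* if $\pi_m(\cdot|h_m)=\varphi(\cdot|x_m)$ for a single kernel $\varphi$, with which it is then identified. We write $\Pi$ for the set of policies and $\Phi$ for the set of stationary ones.

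Let $E^\pi_\gamma$ denote expectation for the process $\{x_m,a_m\}$ in which $x_0$ has law $\gamma$, the action $a_m$ has law $\pi_m(\cdot|h_m)$ given $h_m$, and $x_{m+1}$ has law $Q(\cdot|x_m,a_m)$ given $(h_m,a_m)$. Put $D_0:=1$ and $D_{m+1}:=D_m\,\alpha(x_m)$.

**Definition 2.2.** The *discounted costs* of $\pi\in\Pi$ are

$$V^l(\pi):=E^\pi_\gamma\Big[\sum_{m=0}^\infty D_m\,c^l(x_m,a_m)\Big],\qquad 0\le l\le q.$$

As in [17], the set $U:=\{\pi\in\Pi: V^l(\pi)\le d^l,\ 1\le l\le q\}$ of feasible policies is assumed nonempty throughout. The constrained optimality problem is

$$\text{COP:}\quad\text{minimize } V^0(\pi)\text{ over }\pi\in U.$$

**Assumption 2.3.**

(a) $\alpha(x)\le\bar\alpha$ on $S$ for some constant $\bar\alpha\in(0,1)$.

(b) There are a Borel function $\omega:S\to[1,\infty)$ with $\gamma(\omega)<\infty$ and constants $L\ge0$, $\beta>0$ with $\rho:=\bar\alpha\beta<1$ such that, for $(x,a)\in K$ and $0\le l\le q$,
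$$|c^l(x,a)|\le L\omega(x),\qquad \int_S\omega(y)Q(\mathrm dy|x,a)\le\beta\omega(x).$$

(c) Every $A(x)$ is compact.

(d) The functions $c^l(x,\cdot)$ and $Q(\Gamma|x,\cdot)$ are continuous on $A(x)$ for all $x\in S$, $0\le l\le q$ and $\Gamma\in\mathcal B(S)$.

(e) The function $\int_S\omega(y)Q(\mathrm dy|x,\cdot)$ is continuous on $A(x)$ for all $x\in S$.

**Remark 2.4.** This is [17, Assumption 2.5], except that $\omega$ is not required to be strictly unbounded. That requirement forces $S$ to be $\sigma$-compact, whereas here $S$ is any Borel space.

Let $B_\omega(S)$ be the space of Borel functions $u$ on $S$ with $u/\omega$ bounded. Let $C_\omega(K)$ be the space of Borel functions $g$ on $K$ such that $g(x,\cdot)$ is continuous on $A(x)$ for every $x$ and

$$\|g\|_\omega:=\sup_{(x,a)\in K}|g(x,a)|/\omega(x)<\infty .$$

We regard functions on $S$ as functions on $K$, so that $B_\omega(S)\subset C_\omega(K)$. Each $c^l$ also belongs to $C_\omega(K)$. For a Borel function $u$ on $S$ that is nonnegative or lies in $B_\omega(S)$, set

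$$Pu(x,a):=\alpha(x)\int_S u(y)Q(\mathrm dy|x,a).$$

Assumption 2.3(a)–(b) gives $P\omega\le\rho\omega$.

Besides the theorems of Dini and Tychonoff, we use three textbook results.

**(T1) Projection** [12, Theorem 18.18]. If a Borel subset of $S\times A$ has compact $x$-sections, then its projection on $S$ is Borel.

**(T2) Daniell–Stone theorem** [4, Theorem 4.5.2]. Let $C$ be a vector lattice of real functions on a set, containing the constants. Let $\Lambda$ be a positive linear functional on $C$ such that $\Lambda(g_n)\to0$ whenever $g_n\downarrow0$ pointwise. Then there is a finite measure $\mu$ on the $\sigma$-field generated by $C$ such that every $g\in C$ is integrable and $\Lambda(g)=\mu(g)$.

**(T3) Disintegration** [10, Proposition D.8]. A finite measure $\mu$ on $S\times A$ with marginal $\hat\mu$ on $S$ can be written as $\mu(\mathrm dx\times\mathrm da)=\hat\mu(\mathrm dx)\varphi(\mathrm da|x)$ for a stochastic kernel $\varphi$. We abbreviate this as $\mu=\hat\mu\circ\varphi$.

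## 3. MAIN STATEMENTS

Assumption 2.3 is in force throughout this section.

### 3.1. Properties of occupation measures

**Definition 3.1.** (a) The *occupation measure* of $\pi\in\Pi$ is the measure $\mu^\pi$ on $K$ given by

$$\mu^\pi(g):=\sum_{m=0}^\infty E^\pi_\gamma\big[D_m\,g(x_m,a_m)\big]\qquad\text{for Borel } g\ge0 .$$

We put $\mathcal D:=\{\mu^\pi:\pi\in\Pi\}$.

(b) A *flow* is a linear functional $\Lambda$ on $C_\omega(K)$ that is positive ($\Lambda(g)\ge0$ for $g\ge0$) and satisfies the balance equation

$$\Lambda(u)=\gamma(u)+\Lambda(Pu)\qquad\forall u\in B_\omega(S).\tag{1}$$

No countable additivity is required of a flow. The next two lemmas are routine. Part (a) of the first (cf. [11, Lemma 8.3.7]) shows that (1) makes sense.

**Lemma 3.2.** (a) If $u\in B_\omega(S)$, then $Pu\in C_\omega(K)$.

(b) If $g\in C_\omega(K)$, then $g^*(x):=\max_{a\in A(x)}g(x,a)$ belongs to $B_\omega(S)$. If $g_n\in C_\omega(K)$ and $g_n\downarrow0$ pointwise, then $g_n^*\downarrow0$ pointwise.

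*Proof.* (a) We may assume $|u|\le\omega$. Then $Pu$ is Borel and $|Pu|\le\rho\omega$. Fix $x$. By Assumption 2.3(d), $Pv(x,\cdot)$ is continuous for simple $v$. By monotone convergence it is therefore lower semicontinuous for every Borel $v\ge0$. Take $v=\omega\pm u$ and subtract $P\omega(x,\cdot)$, which is continuous by Assumption 2.3(e). Both $Pu(x,\cdot)$ and $-Pu(x,\cdot)$ are thus lower semicontinuous, so $Pu(x,\cdot)$ is continuous.

(b) For real $r$, the set $\{g^*\ge r\}$ is the projection of the Borel set $\{g\ge r\}$, whose sections are compact. Hence $g^*$ is Borel by (T1), and clearly $|g^*|\le\|g\|_\omega\,\omega$. The last assertion is Dini's theorem on $A(x)$. $\square$

**Lemma 3.3.** For each $\pi\in\Pi$, the map $g\mapsto\mu^\pi(g)$ is a flow, and $V^l(\pi)=\mu^\pi(c^l)$ for $0\le l\le q$.

*Proof.* For Borel $u\ge0$ on $S$, conditioning on $(h_m,a_m)$ gives

$$E^\pi_\gamma\big[D_{m+1}u(x_{m+1})\big]=E^\pi_\gamma\big[D_m\,Pu(x_m,a_m)\big].\tag{2}$$

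With $u=\omega$, induction yields $E^\pi_\gamma[D_m\omega(x_m)]\le\rho^m\gamma(\omega)$, so $\mu^\pi(\omega)<\infty$. Thus every $g\in C_\omega(K)$ is $\mu^\pi$-integrable, and $V^l(\pi)=\mu^\pi(c^l)$ by Fubini's theorem. Summing (2) over $m\ge0$ gives (1) for nonnegative $u\in B_\omega(S)$, and linearity gives it for all $u\in B_\omega(S)$. $\square$

The converse is the heart of the proof.

**Theorem 3.4.** Under Assumption 2.3, for every flow $\Lambda$ there is $\varphi\in\Phi$ such that $\Lambda(g)=\mu^\varphi(g)$ for all $g\in C_\omega(K)$.

*Proof.* *Step 1: $\Lambda(g_n)\to0$ whenever $g_n\downarrow0$.* Let $\mathcal N$ be the set of sequences $\{g_n\}\subset C_\omega(K)$ with $\omega\ge g_n\downarrow0$ pointwise, and let

$$\delta:=\sup_{\{g_n\}\in\mathcal N}\ \lim_{n\to\infty}\Lambda(g_n).$$

By positivity, the limits exist and $0\le\delta\le\Lambda(\omega)<\infty$.

Take $\{g_n\}\in\mathcal N$. By Lemma 3.2(b), $\omega\ge g_n^*\downarrow0$, so dominated convergence gives $\gamma(g_n^*)\to0$ and $Pg_n^*\downarrow0$. Since $Pg_n^*\le P\omega\le\rho\omega$, Lemma 3.2(a) shows that the sequence $f_n:=\rho^{-1}Pg_n^*$ is again in $\mathcal N$. By positivity and (1),

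$$\Lambda(g_n)\le\Lambda(g_n^*)=\gamma(g_n^*)+\rho\,\Lambda(f_n).$$

Letting $n\to\infty$ and taking the supremum over $\mathcal N$, we obtain $\delta\le\rho\delta$. Hence $\delta=0$. Every sequence in $C_\omega(K)$ that decreases to zero is a multiple of one in $\mathcal N$, so the claim follows.

*Step 2: construction of $\varphi$.* The space $C_\omega(K)$ is a vector lattice containing the constants. It generates $\mathcal B(K)$, because it consists of Borel functions and contains all bounded continuous ones. By Step 1 and (T2), $\Lambda$ is integration against a finite Borel measure $\mu$ on $K$.

By (T3), $\mu=\hat\mu\circ\varphi$ for some kernel $\varphi$. As $\mu$ is carried by $K$, the Borel set $\{x:\varphi(A(x)|x)<1\}$ is $\hat\mu$-null. On this set we replace $\varphi$ by the first kernel $\pi_0$ of any policy. Then $\varphi\in\Phi$, and still $\mu=\hat\mu\circ\varphi$.

*Step 3: $\mu=\mu^\varphi$.* Under the policy $\varphi$, the action $a_m$ has law $\varphi(\cdot|x_m)$ given $h_m$, and $D_m$ is a function of $h_m$. Hence $\mu^\varphi=\hat\mu^\varphi\circ\varphi$, and it suffices to show that $\sigma:=\hat\mu-\hat\mu^\varphi$ vanishes.

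Both $\mu$ and $\mu^\varphi$ satisfy (1), the latter by Lemma 3.3. Subtracting the two equations, we get for Borel $u$ with $|u|\le1$

$$|\sigma(u)|=\Big|\int_S\int_{A(x)}Pu(x,a)\,\varphi(\mathrm da|x)\,\sigma(\mathrm dx)\Big|\le\bar\alpha\,\|\sigma\|,$$

where $\|\sigma\|<\infty$ is the total variation norm. Thus $\|\sigma\|\le\bar\alpha\|\sigma\|$, and $\sigma=0$. $\square$

### 3.2. Existence of an optimal policy for constrained MDPs

Let $\mathbf F:=\{\mu\in\mathcal D:\mu(c^l)\le d^l,\ 1\le l\le q\}$. The convex program associated with COP in [17] is

$$\text{COP}':\quad\text{minimize }\mu(c^0)\text{ over }\mu\in\mathbf F.$$

**Theorem 3.5.** If Assumption 2.3 holds and $U\neq\emptyset$, then

(a) COP′ has a solution;

(b) COP has an optimal policy $\varphi\in\Phi$.

*Proof.* For a flow $\Lambda$, equation (1) gives $\Lambda(\omega)\le\gamma(\omega)+\rho\Lambda(\omega)$, so $\Lambda(\omega)\le M:=\gamma(\omega)/(1-\rho)$. By positivity, $|\Lambda(g)|\le M\|g\|_\omega$. Every flow is therefore a point of the product

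$$\prod_{g\in C_\omega(K)}\big[-M\|g\|_\omega,\ M\|g\|_\omega\big],$$

which is compact by Tychonoff's theorem. Linearity, positivity, equation (1) and the constraints $\Lambda(c^l)\le d^l$ $(1\le l\le q)$ are families of closed conditions, each involving at most three coordinates. Hence the flows satisfying the constraints form a compact set. By Lemma 3.3 this set contains $\mu^\pi$ for every $\pi\in U$, so it is nonempty. The coordinate $\Lambda\mapsto\Lambda(c^0)$ attains its minimum on it at some flow $\Lambda_0$.

By Theorem 3.4, $\Lambda_0=\mu^\varphi$ for some $\varphi\in\Phi$. By Lemma 3.3, $\varphi\in U$ and

$$V^0(\varphi)=\Lambda_0(c^0)\le\mu^\pi(c^0)=V^0(\pi)\qquad\forall\pi\in U.$$

This proves (b). Since $\mathbf F=\{\mu^\pi:\pi\in U\}$, the measure $\mu^\varphi$ solves COP′, which proves (a). $\square$

The properties of $\mathcal D$ from which [17] derives the theorem now follow as by-products (cf. [17, Theorem 3.4(b), Lemmas 3.7 and 3.9]).

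**Corollary 3.6.** Under Assumption 2.3, $\mathcal D=\{\mu^\varphi:\varphi\in\Phi\}$. This set is convex and weakly compact, and $\mu\mapsto\mu(g)$ is weakly continuous on it for each $g\in C_\omega(K)$.

*Proof.* Bounded continuous functions on $K$ lie in $C_\omega(K)$ and separate finite measures. So Lemma 3.3 and Theorem 3.4 identify both $\mathcal D$ and $\{\mu^\varphi:\varphi\in\Phi\}$ with the set of flows. That set is convex, and it is compact in the product topology, as in the preceding proof. The weak topology on it is coarser and Hausdorff, so the two topologies coincide. $\square$

**Remark 3.7.** The proof of Theorem 3.5 does not use the finiteness of $q$. It applies to any feasible family of constraints whose costs belong to $C_\omega(K)$.

## 4. AN EXAMPLE

The following model satisfies all the hypotheses, including those of [17]. It shows why we take limits of functionals rather than of policies.

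**Example 4.1.** Let $S=[0,1)$, $A(x)=A=\{0,1\}$ and $\alpha(x)=1/3$. Let $\gamma$ and every $Q(\cdot|x,a)$ be Lebesgue measure $\lambda$. Put

$$\omega(x)=(1-x)^{-1/2},\qquad c^0(x,a)=-a\,\omega(x),\qquad c^1(x,a)=a,\qquad q=1,\qquad d^1=3/4 .$$

Let $\varphi_n$ be the stationary policy that chooses the $n$th binary digit $b_n(x)$ of the state $x$.

**Proposition 4.2.** The model in Example 4.1 has an optimal stationary policy. The measures $\mu^{\varphi_n}$ converge weakly, but no subsequence of $\{\varphi_n(\cdot|x)\}$ converges weakly for $\lambda$-almost every $x$.

*Proof.* Since $\lambda(\omega)=2$, Assumption 2.3 holds with $\bar\alpha=1/3$, $\beta=2$ and $L=1$. Always choosing the action $0$ is feasible, so Theorem 3.5 applies.

Every $x_m$ has law $\lambda$. With $r_n:=2b_n-1$, we therefore have for bounded Borel $g$

$$\mu^{\varphi_n}(g)=\frac34\int_0^1\big[g(x,1)+g(x,0)\big]\mathrm dx+\frac34\int_0^1\big[g(x,1)-g(x,0)\big]r_n(x)\,\mathrm dx .$$

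The $r_n$ are orthonormal in $L^2(\lambda)$, so the last integral tends to zero by Bessel's inequality. Hence $\mu^{\varphi_n}$ converges weakly. On the other hand, $\lambda(b_n\ne b_k)=1/2$ for $n\ne k$, so no subsequence of $\{b_n\}$ converges almost everywhere. $\square$

The disintegration of $\mu^{\varphi_n}$ is unique up to $\lambda$-null sets. Thus the statewise convergent subsequence used in [17, Lemma 3.6(b)] does not exist in this model. Theorem 3.5 and Corollary 3.6 do not depend on that step, and they confirm the main conclusions of [17].

## 5. CONCLUSION

Under the drift and continuity-compactness conditions of Assumption 2.3, every positive linear solution of the balance equation is the occupation measure of a stationary policy (Theorem 3.4). For a feasible constrained problem, the existence of an optimal randomized stationary policy then follows from Tychonoff's theorem (Theorem 3.5). This proves [17, Theorem 3.11] in full and removes the requirement that the weight function be strictly unbounded.
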